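# Convex–Concave Minimax Optimization from Gradient Directions Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who can only compare her own actions can learn the direction of her partial gradient, but not its length. Optimal methods for zero-sum games use these lengths to balance one player's progress against the other's. We show that the lengths are unnecessary. For an $L$-smooth convex–concave function on arbitrary convex sets of diameter $D$, we give a deterministic algorithm that sees only the two separately normalized partial gradients and reaches duality gap $\epsilon$ in $\tilde O(LD^2/\epsilon)$ queries. Under one-sided and two-sided strong convexity, the bounds are $\tilde O(LD/\sqrt{\mu_y\epsilon})$ and $\tilde O(L/\sqrt{\mu_x\mu_y})$. Up to logarithmic factors, all three match the lower bounds for deterministic methods that see exact gradients. Consequently, an $\epsilon$-equilibrium in total dimension $m$ can be found with $\tilde O(mLD^2/\epsilon)$ unilateral comparisons.

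## 1 Introduction

This paper concerns the smooth convex–concave problem
$$
v=\min_{x\in X}\max_{y\in Y}f(x,y),\tag{1}
$$
where $X\subset\mathbb R^{m_x}$ and $Y\subset\mathbb R^{m_y}$ are compact and convex. We seek a pair $(\hat x,\hat y)$ with
$$
\mathrm{Gap}(\hat x,\hat y)=\max_{y\in Y}f(\hat x,y)-\min_{x\in X}f(x,\hat y)\le\epsilon .
$$
A query at $(x,y)$ reveals only $\nabla_xf/\|\nabla_xf\|$ and $\nabla_yf/\|\nabla_yf\|$. The function value, the two norms and their ratio are hidden.

This model arises when players report preferences instead of payoffs. Each player can say which of two of her actions is better against a fixed action of her opponent (Barakat, 2026). Comparisons between nearby actions determine a gradient direction. They do not put the players on a common scale: the games $aF(x)-bF'(y)$ give the same answers for all $a,b>0$.

With full gradients, the extragradient method solves Eq. (1) in $O(1/\epsilon)$ queries, which is optimal (Nemirovski, 1992, 2004; Ouyang and Xu, 2021). Its analysis rests on the monotonicity of $(\nabla_xf,-\nabla_yf)$, and separate normalization destroys that property. For $f=xy$, the normalized field at $z=(1,2)$ is $(1,-1)$, whose inner product with $z$ is negative. Thus even the Minty condition fails at the saddle point $0$. Proximal and smoothing methods are also unavailable, because we cannot add a regularizer to a function whose scale is unknown.

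One can still run the normalized subgradient method on $\max_yf(\cdot,y)$ and compute each best response by Frank–Wolfe. This takes on the order of $\epsilon^{-3}$ queries, which leaves the following question: **Can a smooth zero-sum game be solved from gradient directions as quickly as from gradients?**

### 1.1 Our Contributions

The answer is yes, up to logarithmic factors.

- We propose DirSaddle, which solves Eq. (1) with $\tilde O(LD^2/\epsilon)$ direction queries. It allows arbitrary convex constraints and needs no strong convexity, weak coupling, second-order smoothness or lower bound on the gradients.
- We obtain the near-optimal bounds $\tilde O(LD/\sqrt{\mu_y\epsilon})$ and $\tilde O(L/\sqrt{\mu_x\mu_y})$ when one or both players have strong curvature.
- We transfer these bounds to unilateral comparisons, at a cost nearly linear in the dimension.

## 2 Related Work

### 2.1 Directions and Comparisons

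For minimization, normalized gradient methods were analyzed by Nesterov (1984) and Hazan et al. (2015). Optimization from comparisons was studied by Jamieson et al. (2012), Saha et al. (2021), Lobanov et al. (2024), and Zhang and Li (2024). Our conversion of comparisons into directions follows Zhang and Li. With a single objective there is no relative scale to lose.

For continuous games, Barakat (2026) studies learning from exact and noisy unilateral comparisons. The saddle-point Frank–Wolfe method also depends only on directions, but its fast rates need extra conditions, such as strong convexity with weak coupling (Gidel et al., 2017). We know of no earlier method that attains the first-order rate for general smooth convex–concave games from this feedback.

### 2.2 Optimal Minimax Optimization

Lin et al. (2020) obtain near-optimal rates by nesting two accelerated methods, and we use the same overall layout. Lower bounds are due to Nemirovski (1992), Ouyang and Xu (2021), and Zhang et al. (2022).

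Our building blocks also have counterparts that use gradients or values. Algorithm 2 uses the coupling of Auslender and Teboulle (2006) and is related to acceleration with ball oracles (Carmon et al., 2020) and with line searches (Nesterov et al., 2021). Algorithm 3 is a trust-region analogue of recursive regularization (Allen-Zhu, 2018; Lan et al., 2023). Algorithm 4 resembles level-set root finding (Lemaréchal et al., 1995; Aravkin et al., 2019). Those methods use numerical information to set weights, regularizers or levels, and we have to do without it.

## 3 Algorithm

### 3.1 Assumptions

**Assumption 3.1 (Convexity).** $X$ and $Y$ are nonempty compact convex sets of diameter at most $D$. On $X\times Y$, $f$ is convex in $x$ and concave in $y$.

**Assumption 3.2 (Smoothness).** On $X\times Y$, $\nabla f$ is $L$-Lipschitz and $\|\nabla f\|\le G$. The bounds $D,L,G$ are known.

**Assumption 3.3 (Direction oracle).** Given $(x,y)\in X\times Y$ and a tolerance $\zeta>0$, the oracle returns vectors $n_x,n_y$ such that
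$$
\|\nabla_xf(x,y)-a_xn_x\|\le\zeta,\qquad \|\nabla_yf(x,y)-a_yn_y\|\le\zeta
$$
for some hidden $a_x,a_y\ge0$, which may change with each query.

Normalized gradients satisfy Assumption 3.3 for every $\zeta$, with any vector returned for a zero gradient. We count oracle queries. Between queries, we only solve linear problems over scaled copies of $X$ or $Y$ intersected with at most three balls.

**Notation.** $\mathbb B(p,t)$ is a closed Euclidean ball, and $(a)_+=\max\{a,0\}$. Outside the statements of Section 4, we rescale so that $L=D=1$ and take $G\ge1$. For compact convex $K\subset X$ and $W\subset Y$, let
$$
\Phi_W(x)=\max_{y\in W}f(x,y),\qquad \Psi_K(y)=\min_{x\in K}f(x,y).
$$
We write $I(\delta)=\lceil\log_2(2G/\delta)\rceil$. The notation $\tilde O$ hides a fixed power of the logarithm of $G$ and of the reciprocals of the rescaled accuracy, radius and curvature parameters.

### 3.2 Building Blocks

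Each routine below is used by both players. We describe it for a game $\varphi(u,w)$ in which $u\in U$ minimizes and $w\in W$ maximizes. In the *original* orientation, $\varphi(x,y)=f(x,y)$. In the *flipped* orientation, $\varphi(y,x)=-f(x,y)$. Put
$$
h(u)=\max_{w\in W}\varphi(u,w),\qquad g_A(w)=\min_{u\in A}\varphi(u,w),\qquad H=\min\{h,b\}.
$$
The *cap* $b\in\mathbb R\cup\{\infty\}$ marks the level below which our subroutines are accurate. It appears only in the analysis.

A *response* to $u$ with error $e$ is a point $w\in W$ with $\varphi(u,w)\ge H(u)-e$. A *local oracle* takes $d\in(0,1]$ and a compact convex $A\subset U$ of diameter at most $d$. It returns $(p,w)\in A\times W$ with
$$
H(p)\le g_A(w)+10d^2.\tag{2}
$$
Calling it on $A=\{u\}$ with $d=\sqrt{e/10}$ gives a response with error $e$. Algorithms 2 and 3 obtain their responses in this way.

We cannot compare two values of $h$. The first routine instead finds a point that is nearly as good as the better of two given points.

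> **Algorithm 1: Merge$(u_0,u_1;\delta)$**
> 1. Write $u_t=(1-t)u_0+tu_1$ and set $[l,r]=[0,1]$.
> 2. Repeat $I(\delta)$ times. Let $t=(l+r)/2$, get a response $w$ to $u_t$, and query the direction $n$ of $\nabla_u\varphi(u_t,w)$ with tolerance $\delta$. If $\langle n,u_1-u_0\rangle\ge0$, set $r=t$. Otherwise set $l=t$.
> 3. Return $u_l$.

The second routine minimizes $h$ over a compact convex set $Z$ with $p_0\in Z\subset U\cap\mathbb B(p_0,\rho)$.

> **Algorithm 2: Accelerate$(Z,p_0,\rho;\omega,\xi)$**
>
> Set $\theta=\sqrt\omega/32$, $s=\rho\sqrt\theta$, $d=2\theta s$, $E=\omega\rho^2/2$, $T=\lceil14\theta^{-1}\ln(3G/E)\rceil$ and $\delta=\min\{E,\xi\}/(3T)$. Start from $z=p=p_0$, repeat Steps 1–5 $T$ times, and return $p$.
> 1. Let $A=(1-\theta)p+\theta(Z\cap\mathbb B(z,s))$. Get $(p',w)$ from the local oracle on $(A,d)$.
> 2. At $c=(1-\theta)p+\theta z$, query the direction $n$ of $\nabla_u\varphi(c,w)$ with tolerance $d^2$.
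> 3. Let $\bar z$ minimize $\langle n,\cdot\rangle$ over $Z\cap\mathbb B(z,s)$. Let $\beta\ge0$ be a multiplier of the constraint $\frac12\|\cdot-z\|^2\le\frac12s^2$.
> 4. Let $\sigma=(1-\theta)(\langle n,p-\bar z\rangle)_+$. If $\beta>0$, set $z\leftarrow z+\frac{\beta s^2}{\beta s^2+\sigma}(\bar z-z)$.
> 5. Set $p\leftarrow\mathrm{Merge}(p,p';\delta)$, using responses with error $\delta$.

A strategy for the opponent is usually recovered by averaging responses, but the weights would involve the hidden gradient norms. The third routine instead moves to a point at which a single response is a good strategy.

> **Algorithm 3: Pair$(p_0;\omega,\lambda,\delta)$**
> 1. Let $J=\lceil\log_2(8/(\lambda\delta))\rceil$ and $\rho_j=2^{1-j}$.
> 2. For $j=1,\dots,J$, set $p_j=\mathrm{Accelerate}(U\cap\mathbb B(p_{j-1},\rho_j),p_{j-1},\rho_j;\omega,\delta/J)$.
> 3. Return $p_J$ and a response $w$ to $p_J$ with error $\rho_{J+1}^2$.

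The fourth routine replaces regularization by ball constraints of doubling radius. It is given a way to compute responses and a subroutine $\mathrm{Solve}(K,w)$. This subroutine starts from $w$ and returns a pair in $K\times W$.

> **Algorithm 4: Round$(A,d,p;\delta)$**
> 1. Let $I=I(\delta)$ and $u_0=p$. Let $w_0$ be a response to $p$.
> 2. For $i=1,\dots,I$, set $K_i=A\cap\mathbb B(p,2^{i-I}d)$ and $(u_i,w_i)=\mathrm{Solve}(K_i,w_{i-1})$.
> 3. Merge $u_0,\dots,u_I$ one at a time with parameter $\delta$, and return the result.

### 3.3 Two Local Oracles

The first oracle serves the $y$-player when $x$ is confined to a set $K$ of diameter at most $d$. Its input is a set $B\subset Y$ of diameter at most $r$.

> **Algorithm 5: Base$_K(B,r)$**
>
> All queries use tolerance $\zeta=\min\{d,r^2/(2G)\}$.
> 1. Pick any $(x_0,y_0)\in K\times B$. Let $y_1$ maximize $\langle n_y(x_0,y_0),\cdot\rangle$ over $B$. Append $y_1$ to a list $\mathcal L$.
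> 2. For $j=0,\dots,I(r^2)-1$, let $x_{j+1}$ minimize $\langle n_x(x_j,y_1),\cdot\rangle$ over $K$. Call the last point $x$.
> 3. Let $y_2$ maximize $\langle n_y(x,y_1),\cdot\rangle$ over $B$. Return $(y_2,x)$.

The second oracle serves the $x$-player against a set $W\subset Y$. It has a curvature parameter $\nu\in(0,1]$.

> **Algorithm 6: Local$_{W,\nu}(A,d)$**
> 1. Let $\delta$ be the largest power of $1/2$ with $100I(\delta)\delta\le\min\{d^2,\nu\}$. Set $I=I(\delta)$, $\omega=\nu/(100I)$ and $\mathcal L=\emptyset$.
> 2. Define $\mathrm{Solve}(K,y)$ as $\mathrm{Pair}(y;\omega,1,\delta)$ for the flipped game on $W\times K$, with local oracle Base$_K$. Obtain responses to $x$ from $\mathrm{Solve}(\{x\},y)$, with any $y\in W$.
> 3. From any $p\in A$, apply $p\leftarrow\mathrm{Round}(A,d,p;\delta)$ $2I$ times in the original orientation.
> 4. Merge the points of $\mathcal L$ along a binary tree of depth $Q=\lceil\log_2|\mathcal L|\rceil$, in the flipped game on $W\times A$. Use parameter $d^2/(3Q)$ and Frank–Wolfe responses with that error. Call the result $\bar y$, and return $(p,\bar y)$.

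### 3.4 DirSaddle

> **Algorithm 7: DirSaddle$(\epsilon)$**
> 1. Let $\eta$ be the largest power of $1/2$ with $28I(\eta)\eta\le\epsilon$.
> 2. For $K\subset Y$, define $\mathrm{Solve}(K,x)$ as $\mathrm{Pair}(x;\eta/8,\eta,\eta/2)$ for the original game on $X\times K$, with local oracle Local$_{K,\eta}$. Obtain responses to $y$ by running Frank–Wolfe on $f(\cdot,y)$ over $X$ to error $\eta$.
> 3. From any $\hat y\in Y$, apply $\hat y\leftarrow\mathrm{Round}(Y,1,\hat y;\eta)$ $I(\eta)$ times in the flipped orientation.
> 4. Exchange the players and repeat to obtain $\hat x$. Return $(\hat x,\hat y)$.

Every loop has a preset length. Some calls to Solve may miss their target accuracy, and the algorithm never needs to know which.

## 4 Convergence Analysis

### 4.1 Convergence Rate of Algorithm 7

**Theorem 1.** *Under Assumptions 3.1–3.3, for $0<\epsilon\le LD^2$, DirSaddle returns a pair with $\mathrm{Gap}(\hat x,\hat y)\le\epsilon$ after*
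$$
\tilde O\left(\frac{LD^2}{\epsilon}\right)
$$
*direction queries. The bound is independent of the dimension and depends on $G$ only through logarithms.*

**Remark 4.1 (Optimality).** A gradient query answers a direction query. In high dimension, every deterministic first-order method needs $\Omega(LD^2/\epsilon)$ queries (Ouyang and Xu, 2021). Hence the deterministic complexity of Eq. (1) with direction feedback is $\tilde\Theta(LD^2/\epsilon)$.

**Sketch of the Proof of Theorem 1.** The proof rests on three observations.

First, acceleration does not need gradient lengths. Each iteration of Algorithm 2 either contracts the objective gap or moves $z$ closer to a minimizer. We cannot tell which happened. However, the damping in Step 4 limits the harm that an iteration of the first kind can do to $z$ (Lemma A.5).

Second, suppose that confining a player to a ball costs her at least $\tau$. Then the ball constraint has a large multiplier, which acts as a quadratic regularizer (Lemma A.1). This happens automatically whenever her best payoff in the ball is worse than the value of the game by $\tau$.

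Third, we can reach this regime without observing values. Algorithm 4 doubles the radius and starts each stage from the previous solution. The restricted value is convex in the radius. Therefore, when a warm start first leaves the regime, the preceding stage has already halved the error (Lemma A.7).

We apply these observations twice. On small sets of $x$, the multiplier makes the $y$-player's objective smooth, which yields a local oracle costing $\tilde O(\nu^{-1/2})$ queries (Lemma A.8). On $Y$, the multiplier supplies curvature $\nu\approx\epsilon$. The $x$-player makes $\tilde O(\epsilon^{-1/2})$ local calls, so the total is $\tilde O(1/\epsilon)$. Appendix A gives the full proof.

### 4.2 Convergence Rate under Strong Convexity

**Theorem 2.** *Let Assumptions 3.1–3.3 hold and let $0<\epsilon\le LD^2$. Suppose $f$ is $\mu_y$-strongly concave in $y$, for a known $\mu_y\in(0,L]$. Then Algorithm 3 with the oracle of Algorithm 6 reaches duality gap $\epsilon$ in*
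$$
\tilde O\left(\frac{LD}{\sqrt{\mu_y\epsilon}}\right)
$$
*direction queries. If $f$ is also $\mu_x$-strongly convex in $x$, for a known $\mu_x\in(0,L]$, then $\tilde O(L/\sqrt{\mu_x\mu_y})$ queries suffice.*

**Remark 4.2 (Optimality).** Up to logarithms, these rates match the first-order lower bounds of Ouyang and Xu (2021) and Zhang et al. (2022), respectively.

### 4.3 Convergence Rate with Comparisons

A *unilateral comparison* reports which of $f(x,y)$ and $f(x',y)$ is smaller, or which of $f(x,y)$ and $f(x,y')$ is larger. Ties are broken arbitrarily.

**Corollary 1.** *Suppose $X$ and $Y$ contain known balls of radius $r_0$. Then Theorems 1 and 2 hold with unilateral comparisons between feasible actions in place of direction queries. The query bounds are multiplied by $m_x+m_y$ and by logarithmic factors, which now also involve $m_x+m_y$ and $D/r_0$.*

**Remark 4.3 (Scope).** Sets such as simplices are covered by working in their affine hulls. If each answer is flipped independently with probability at most $1/2-\kappa$, majority voting gives success probability $1-\pi$ at an extra factor $O(\kappa^{-2}\log(N/\pi))$. Here $N$ is the noiseless number of comparisons.

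## 5 Conclusion

Smooth convex–concave games can be solved from separately normalized gradients at the optimal first-order rates, up to logarithms. The result concerns query complexity: the nested loops produce a high power of the logarithm, which we have not tried to reduce. We do not know whether a single-loop method attains the same rate, whether the analogous statement holds for nonsmooth games, or whether the dimension factor in Corollary 1 is necessary.

## A Appendix: Direction Queries

Throughout, $L=D=1$, and all accuracy, radius and curvature parameters passed to the routines lie in $(0,1]$. The functions $h$ and $H$ are $G$-Lipschitz, and any two values of $f$ differ by at most $2G$. Hypotheses on responses and local oracles concern only the calls made in the execution under discussion. In particular, a cap may be defined in terms of that execution.

We use two standard facts. Let $F$ be continuous and convex on a compact convex set $A$, and let $p\in A$.

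**(F1)** The function $t\mapsto\min_{A\cap\mathbb B(p,t)}F$ is convex and nonincreasing on $[0,\infty)$.

**(F2)** Suppose $F$ is differentiable, $t>0$, and $u^*$ minimizes $F$ over $A\cap\mathbb B(p,t)$. Then there is $\beta\ge0$ with $\beta(\|u^*-p\|-t)=0$ and
$$
\langle\nabla F(u^*)+\beta(u^*-p),u-u^*\rangle\ge0\quad\text{for all }u\in A.
$$
This is the KKT condition, with $p$ as a Slater point.

**Lemma A.1.** *In the setting of (F2), let $K=A\cap\mathbb B(p,t)$ and $\operatorname{diam}A\le d$. If $\min_KF\ge\min_AF+\tau$ with $\tau>0$, then for all $u\in K$,*
$$
F(u)-F(u^*)\ge\langle\nabla F(u^*),u-u^*\rangle\ge\frac{\tau}{2d^2}\|u-u^*\|^2 .
$$

*Proof.* Let $\bar u$ minimize $F$ over $A$. Convexity and (F2) give
$$
\tau\le\langle\nabla F(u^*),u^*-\bar u\rangle\le\beta\langle u^*-p,\bar u-u^*\rangle\le\beta d^2 .
$$
So $\beta\ge\tau/d^2>0$ and $\|u^*-p\|=t$. For $u\in K$, (F2) now gives
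$$
\langle\nabla F(u^*),u-u^*\rangle\ge\frac\beta2\left(\|u-u^*\|^2+t^2-\|u-p\|^2\right)\ge\frac\beta2\|u-u^*\|^2. \qquad\square
$$

Call $p\in U$ *$\lambda$-stable* if some $w^*\in W$ satisfies $\varphi(p,w)\le h(p)-\frac\lambda2\|w-w^*\|^2$ for all $w\in W$. Then $w^*$ is the unique best response to $p$. If $W$ is a singleton, every point is $\lambda$-stable for every $\lambda$.

**Lemma A.2.** *If $p$ is $\lambda$-stable and $\varphi(p,w)\ge h(p)-e$, then for all $u\in U$,*
$$
h(u)\le h(p)+e+\langle\nabla_u\varphi(p,w),u-p\rangle+\left(\tfrac12+\tfrac1\lambda\right)\|u-p\|^2 .
$$

*Proof.* For $w'\in W$, smoothness gives
$$
\varphi(u,w')\le\varphi(p,w')+\langle\nabla_u\varphi(p,w),u-p\rangle+\|w'-w\|\|u-p\|+\tfrac12\|u-p\|^2 .
$$
The product of norms is at most $\frac\lambda4\|w'-w\|^2+\frac1\lambda\|u-p\|^2$. By stability,
$$
\tfrac\lambda4\|w'-w\|^2\le\tfrac\lambda2\|w'-w^*\|^2+\tfrac\lambda2\|w-w^*\|^2\le h(p)-\varphi(p,w')+e .
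$$
Substitute and maximize over $w'$. $\square$

**Lemma A.3** (Frank–Wolfe; see Jaggi, 2013). *A convex $1$-smooth function on a compact convex set of diameter at most $d\le1$ can be minimized to error $e$ with $O(1+d^2/e)$ direction queries.*

*Proof.* At step $k\ge0$, query the direction $n$ with tolerance $e/2$. Move a fraction $\alpha_k=2/(k+2)$ of the way to a minimizer of $\langle n,\cdot\rangle$. The errors satisfy $e_{k+1}\le(1-\alpha_k)e_k+\alpha_ke/2+\alpha_k^2d^2/2$. By induction, $e_k\le e/2+2d^2/(k+2)$ for $k\ge1$. $\square$

**Lemma A.4.** *If the responses in $\mathrm{Merge}(u_0,u_1;\delta)$ have error $e\ge\delta$, then its output $u$ satisfies $H(u)\le\min\{H(u_0),H(u_1)\}+3e$.*

*Proof.* Let $[l,r]$ be the final interval. If $l>0$, the response $w$ and direction $n$ obtained at $u_l$ satisfy $\langle n,u_0-u_l\rangle\ge0$. By convexity,
$$
h(u_0)\ge\varphi(u_0,w)\ge\varphi(u_l,w)-\delta\ge H(u_l)-2e .
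$$
Since also $H(u_l)\le b$, we get $H(u_l)\le H(u_0)+2e$. This is trivial if $l=0$. In the same way, $H(u_r)\le H(u_1)+2e$. Finally, $|H(u_l)-H(u_r)|\le G(r-l)\le\delta$. $\square$

**Lemma A.5.** *Algorithm 2 makes $\tilde O(\omega^{-1/2})$ local calls and direction queries. If its local calls satisfy Eq. (2) and $h(p_0)+\xi<b$, then its output $p\in Z$ satisfies*
$$
h(p)\le h(p_0)+\xi\qquad\text{and}\qquad h(p)\le\min_Zh+\omega\rho^2 .
$$

*Proof.* The count follows from the choice of $T$. Let $p_k$ be the value of $p$ after $k$ iterations. By Lemma A.4, each iteration increases $H(p)$ by at most $3\delta=\min\{E,\xi\}/T$. Thus $H(p_k)\le h(p_0)+\xi<b$, so $H(p_k)=h(p_k)$ and the first claim holds.

Let $u^*$ minimize $h$ on $Z$, and put $e_k=h(p_k)-h(u^*)$. If some $e_k\le E$, then $e_T\le2E=\omega\rho^2$ and we are done. Suppose instead that $e_k>E$ for all $k\le T$.

*An affine minorant.* Fix an iteration and write $p=p_k$. Let $a\ge0$ be the hidden scale in Step 2, and define
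$$
\ell(u)=\varphi(c,w)+a\langle n,u-c\rangle-d^2 .
$$
By convexity, $\ell\le h$ on $Z$. Since $c\in A$ and $\operatorname{diam}A\le d$, smoothness gives $\varphi(\cdot,w)\le\ell+3d^2$ on $A$. The point $\bar c=(1-\theta)p+\theta\bar z$ minimizes $\ell$ on $A$. Our parameters satisfy $13d^2=52\theta^3\rho^2\le\theta E/8$ and $3\delta\le\theta E/8$. Hence Eq. (2) and Lemma A.4 give
$$
h(p_{k+1})\le\ell(\bar c)+\theta E/4.\tag{3}
$$
As $e_{k+1}>E$, this forces $\ell(\bar c)>h(u^*)\ge\ell(u^*)$. Therefore $a>0$ and $\langle n,\bar c-u^*\rangle>0$. Since $\sigma=(\langle n,\bar c-\bar z\rangle)_+$, we obtain
$$
\langle n,\bar z-u^*\rangle\ge-\sigma.\tag{4}
$$

*Two kinds of iterations.* Call the iteration a *descent* if $\ell(\bar c)\le h(p)-\theta e_k/2$, and a *cut* otherwise. In a descent, Eq. (3) gives $e_{k+1}\le(1-\theta/4)e_k$. In a cut, $e_{k+1}\le e_k+E/T\le(1+1/T)e_k$. Since $e_0\le G$ and $e_T>E$, the number $N_1$ of descents satisfies
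$$
N_1\le4\theta^{-1}\ln(3G/E).\tag{5}
$$
In a cut, the bound $\ell(p)\le h(p)$ implies $\ell(\bar z)>h(p)-e_k/2$. Consequently,
$$
\ell(\bar c)-\ell(\bar z)=(1-\theta)(\ell(p)-\ell(\bar z))<e_k/2<\ell(\bar z)-\ell(u^*).
$$
Dividing by $a$, every cut satisfies
$$
\langle n,\bar z-u^*\rangle>\sigma\ge0.\tag{6}
$$

*The movement of $z$.* By (F2),
$$
\langle n,\bar z-u^*\rangle\le\beta\langle z-\bar z,\bar z-u^*\rangle.
$$
If $\beta=0$, the iteration is a descent by Eq. (6), and $z$ stays in place. If $\beta>0$, then $\|z-\bar z\|=s$. Let $\alpha=\beta s^2/(\beta s^2+\sigma)\in(0,1]$, so that $\alpha(s^2+\sigma/\beta)=s^2$. The new point $z^+$ satisfies
$$
\|z^+-u^*\|^2-\|z-u^*\|^2\le-2\alpha\left(s^2+\frac{\langle n,\bar z-u^*\rangle}{\beta}\right)+\alpha^2s^2 .
$$
By Eq. (4), the right side is always at most $2s^2$. By Eq. (6), it is at most $-s^2$ in a cut.

Initially $\|z-u^*\|^2\le\rho^2=s^2/\theta$, so there are at most $\theta^{-1}+2N_1$ cuts. With Eq. (5),
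$$
T\le\theta^{-1}+3N_1\le13\theta^{-1}\ln(3G/E),
$$
which contradicts the choice of $T$. $\square$

**Lemma A.6.** *Algorithm 3 makes $\tilde O(\omega^{-1/2})$ local calls and direction queries. Suppose its local calls satisfy Eq. (2) and $h(p_0)+\delta<b$. Then its output $(p,w)$ has $h(p)<b$. If $p$ is $\lambda$-stable, then*
$$
h(p)\le g_U(w)+4\omega+\delta.\tag{7}
$$
*If in addition some $u^*\in U$ satisfies $h(u)\ge h(u^*)+4\omega\|u-u^*\|^2$ on $U$, then*
$$
h(p)\le g_U(w)+\delta.\tag{8}
$$

*Proof.* By induction, Lemma A.5 applies at every stage and $h(p_j)\le h(p_0)+j\delta/J<b$. Define
$$
\Delta_j=h(p_j)-\min_{U\cap\mathbb B(p_j,\rho_{j+1})}h .
$$
The first stage optimizes over all of $U$, so $\Delta_1\le\omega$. For $j\ge2$, let $M(t)=\min_{U\cap\mathbb B(p_{j-1},t)}h$. We have $\mathbb B(p_j,\rho_{j+1})\subset\mathbb B(p_{j-1},3\rho_j/2)$. Lemma A.5 and (F1) therefore give
$$
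\Delta_j\le\omega\rho_j^2+M(\rho_j)-M(3\rho_j/2)\le\omega\rho_j^2+\frac{M(0)-M(\rho_j)}2=\omega\rho_j^2+\frac{\Delta_{j-1}}2 .
$$
Thus $\Delta_j/\rho_{j+1}\le\Delta_{j-1}/\rho_j+2\omega\rho_j$. Writing $\rho=\rho_{J+1}\le\lambda\delta/8$ and summing, we obtain $\Delta_J/\rho\le4\omega$.

Under the growth condition, $\|p_{j-1}-u^*\|\le\rho_j$ implies $4\omega\|p_j-u^*\|^2\le\omega\rho_j^2$. That is, $\|p_j-u^*\|\le\rho_{j+1}$. So $u^*$ is feasible at every stage, and $\Delta_J/\rho\le\omega\rho_J^2/\rho\le4\rho$.

Since $H(p)=h(p)$, the last response has $\varphi(p,w)\ge h(p)-\rho^2$. For $u\in U$, apply Lemma A.2 at the point $p+\rho(u-p)\in U\cap\mathbb B(p,\rho)$. This gives
$$
\langle\nabla_u\varphi(p,w),p-u\rangle\le\Delta_J/\rho+\left(\tfrac32+\tfrac1\lambda\right)\rho .
$$
By convexity, $\varphi(u,w)\ge h(p)-\Delta_J/\rho-4\rho/\lambda$. The two bounds on $\Delta_J/\rho$ yield Eqs. (7) and (8). $\square$

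**Lemma A.7.** *Let $\operatorname{diam}A\le d$, $I=I(\delta)$, $e\ge\delta$ and $\gamma\in\mathbb R$. Apply Algorithm 4 $I$ times in succession, starting from $p\in A$. Suppose that in each round:*

1. *every response has error at most $e$;*
2. *for $1\le i\le I$, if $g_{K_i}(w_{i-1})\ge\gamma$, then $H(u_i)\le g_{K_i}(w_i)+e$;*
3. *$g_A(w_I)\le\gamma$.*

*If $\max\{h(p),\gamma\}+11Ie<b$, then the final point $\hat p$ satisfies $h(\hat p)\le\gamma+11Ie$.*

*Proof.* Consider a round that starts at a point $q$ with $h(q)<b$. Let $i$ be the smallest index in $\{0,\dots,I-1\}$ with $g_{K_{i+1}}(w_i)<\gamma$. Set $i=I$ if there is none.

- If $i=0$, note that the ball defining $K_1$ has radius at most $\delta/G$. Condition 1 gives $H(u_0)\le\varphi(q,w_0)+e\le\gamma+2e$.
- If $i=I$, then $K_I=A$, and Conditions 2 and 3 give $H(u_I)\le\gamma+e$.
- If $0<i<I$, then Condition 2 applies at stage $i$. The radius doubles at the next stage, so (F1) gives
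$$
H(u_i)-e\le g_{K_i}(w_i)\le\frac{\varphi(q,w_i)+g_{K_{i+1}}(w_i)}2\le\frac{h(q)+\gamma}2 .
$$

The $I$ merges lose at most $3Ie$. In every case, the output $q^+$ satisfies
$$
H(q^+)\le\gamma+\tfrac12(h(q)-\gamma)_++(3I+2)e .
$$
By induction, after $k$ rounds the value of $H$ is at most
$$
\gamma+2^{-k}(h(p)-\gamma)_++(6I+4)e.
$$
This is below $b$, so $H=h$ at that point and the induction continues. Condition 3 implies $h(p)-\gamma\le2G$. Since $2^{-I}\cdot2G\le e$, the claim follows. $\square$

The next lemma is the main step. It solves a game with a small $x$-domain at a cost that depends only logarithmically on the size of that domain.

**Lemma A.8.** *Let $W\subset Y$ be compact and convex, and let $b_0\in\mathbb R\cup\{\infty\}$. Algorithm 6 always uses $\tilde O(\nu^{-1/2})$ direction queries. Suppose every $x\in X$ with $\Phi_W(x)\le b_0$ is $\nu$-stable. Then Algorithm 6 satisfies Eq. (2) for $h=\Phi_W$ with cap $b=b_0-\nu$.*

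*Proof.* Each call to Solve makes $\tilde O(\omega^{-1/2})=\tilde O(\nu^{-1/2})$ calls to Base, and each of those uses logarithmically many queries. There are $O(I^3)$ calls to Solve. Hence Step 3 costs $\tilde O(\nu^{-1/2})$ queries, and $|\mathcal L|=\tilde O(\nu^{-1/2})$. Step 4 makes $|\mathcal L|-1$ merges, with $O(Q)$ queries per response by Lemma A.3. This proves the count.

For correctness, use the final list $\mathcal L$ to define
$$
\gamma_0=\max_{y\in\mathcal L}\Psi_A(y),\qquad\gamma=\gamma_0+8d^2 .
$$
Every set $K$ passed to Solve is a singleton or has the form $A\cap\mathbb B(p,t)$ with $p\in A$ and $t>0$. Call $y\in\mathcal L$ *regular for $K$* if $K$ is a singleton or $\Psi_K(y)\ge\gamma_0+4d^2$. In the latter case, $\Psi_K(y)\ge\Psi_A(y)+4d^2$. By Lemma A.1, the minimizer $x^*$ of $f(\cdot,y)$ on $K$ then satisfies
$$
f(x,y)-\Psi_K(y)\ge\langle\nabla_xf(x^*,y),x-x^*\rangle\ge2\|x-x^*\|^2\quad(x\in K).\tag{9}
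$$
This is trivial for singletons. In particular, a regular point is $1$-stable in the flipped game.

*Part 1: Base is a local oracle.* We claim that every call to Base returns $(y_2,x)$ with
$$
\Phi_B(x)\le\max\{\Psi_K(y_2),\ \gamma_0+7d^2\}+10r^2,\tag{10}
$$
and that the second entry of the maximum can be omitted when $K$ is a singleton. This is Eq. (2) for the flipped game, with cap $-(\gamma_0+7d^2)$ in general and cap $\infty$ for singletons.

Suppose first that $y_1$ is regular. Step 2 of Base ensures $\langle n_x(x_j,y_1),x_{j+1}-x^*\rangle\le0$. With Eq. (9) and smoothness, this gives
$$
2\|x_{j+1}-x^*\|^2\le(\|x_j-x^*\|+\zeta)\,\|x_{j+1}-x^*\|.
$$
Hence $\|x-x^*\|\le2^{-I(r^2)}+\zeta\le r^2/G$, and $f(x,y_1)\le\Psi_K(y_1)+r^2$. Put $S=\langle\nabla_yf(x,y_1),y_2-y_1\rangle$. Lemma A.2 in the flipped game gives
$$
\Psi_K(y_2)\ge\Psi_K(y_1)+S-\tfrac52r^2 .
$$
Concavity and the choice of $y_2$ give
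$$
\Phi_B(x)\le f(x,y_1)+S+\zeta r\le\Psi_K(y_1)+S+\tfrac32r^2 .
$$
Thus $\Phi_B(x)\le\Psi_K(y_2)+4r^2$.

Suppose next that $y_1$ is not regular. The point $x$ minimizes over $K$ a linear form whose slope is within $d+\zeta$ of $\nabla_xf(x,y_1)$. By convexity,
$$
f(x,y_1)\le\Psi_K(y_1)+(d+\zeta)d\le\gamma_0+6d^2 .
$$
Likewise, $y_1$ maximizes over $B$ a linear form whose slope is within $d+r+\zeta$ of $\nabla_yf(x,y_1)$. By concavity,
$$
\Phi_B(x)\le f(x,y_1)+(d+2r)r\le\gamma_0+7d^2+3r^2 .
$$
This proves Eq. (10).

*Part 2: the guarantee of Solve.* Consider a call $\mathrm{Solve}(K,y')$ in which $K$ is a singleton or $\Psi_K(y')\ge\gamma$. Since $\delta<d^2$, Lemma A.6 applies. Let $x\in K$ and $y\in W$ be the output.

The last response in Algorithm 3 calls Base on $\{y\}$, so $y\in\mathcal L$. Unless $K$ is a singleton, Lemma A.6 also gives $\Psi_K(y)>\gamma_0+7d^2$. Therefore $y$ is regular and hence $1$-stable. As $\delta\le\omega$, Eq. (7) yields
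$$
\Phi_W(x)\le\Psi_K(y)+5\omega.\tag{11}
$$

Let $(x^\circ,y^\circ)$ be a saddle point of $f$ on $K\times W$, with value $v^\circ$. If $v^\circ\le b_0$, then $x^\circ$ is $\nu$-stable. For every $y''\in W$, this gives
$$
\Psi_K(y'')\le f(x^\circ,y'')\le v^\circ-\tfrac\nu2\|y''-y^\circ\|^2 .
$$
Since $\nu/2\ge4\omega$, Eq. (8) applies and $\Phi_W(x)\le\Psi_K(y)+\delta$. If instead $v^\circ>b_0$, Eq. (11) gives $\Psi_K(y)>b_0-5\omega$. In both cases,
$$
\min\{\Phi_W(x),\ b_0-5\omega\}\le\Psi_K(y)+\delta.\tag{12}
$$

*Part 3: the rounds.* By Eq. (11), Conditions 1 and 2 of Lemma A.7 hold with cap $\infty$ and $e=5\omega$. By Eq. (12), they also hold with cap $b_0-5\omega$ and $e=\delta$. Condition 3 holds because every $y$ returned by Solve belongs to $\mathcal L$, whether or not the call was accurate.

The first version of Lemma A.7 shows that $\Phi_W(p)\le\gamma+55I\omega$ after $I$ rounds. Suppose $\gamma<b=b_0-\nu$. At this moment,
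$$
\max\{\Phi_W(p),\gamma\}+11I\delta\le\gamma+66I\omega<b_0-5\omega,
$$
because $\nu=100I\omega$. The second version therefore applies to the next $I$ rounds and gives $\Phi_W(p)\le\gamma+11I\delta\le\gamma+d^2$. If $\gamma\ge b$, then $\min\{\Phi_W(p),b\}\le\gamma$ holds trivially. In either case, the final $p$ satisfies
$$
\min\{\Phi_W(p),b\}\le\gamma_0+9d^2 .
$$

By Lemma A.4 with cap $\infty$, each level of the tree in Step 4 loses at most $d^2/Q$. Hence $\Psi_A(\bar y)\ge\gamma_0-d^2$. Combining the last two bounds gives Eq. (2). $\square$

### A.1 Proof of Theorem 1

*Proof.* Consider a call $\mathrm{Solve}(K,x')$ in Algorithm 7, where $K=Y\cap\mathbb B(q,t)$ with $q\in Y$ and $t>0$. Every $x\in X$ has $\Phi_Y(x)\ge v$. If $\Phi_K(x)\le v-\eta$, then Lemma A.1 applies to $-f(x,\cdot)$ with $A=Y$, $d=1$ and $\tau=\eta$. It shows that $x$ is $\eta$-stable against $K$. By Lemma A.8, Local$_{K,\eta}$ is a local oracle with cap $v-2\eta$.

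Suppose $\Phi_K(x')\le v-3\eta$. Then Lemma A.6 applies, and the output $(x,y)$ has $\Phi_K(x)<v-2\eta$. Hence $x$ is $\eta$-stable, and Eq. (7) gives
$$
\Phi_K(x)\le\Psi_X(y)+\eta.\tag{13}
$$

Now apply Lemma A.7 in the flipped orientation, where $h=-\Psi_X$ and $g_K=-\Phi_K$. Take $A=Y$, cap $\infty$, $e=\eta$ and $\gamma=-(v-3\eta)$. Condition 1 follows from Lemma A.3, Condition 2 is Eq. (13), and Condition 3 follows from $\Phi_Y\ge v$. We conclude that
$$
\Psi_X(\hat y)\ge v-3\eta-11I(\eta)\eta\ge v-\epsilon/2 .
$$
Exchanging the players gives $\Phi_Y(\hat x)\le v+\epsilon/2$. Thus $\mathrm{Gap}(\hat x,\hat y)\le\epsilon$.

It remains to count queries. The routines are nested to a constant depth. Each routine passes on accuracies, radii and tolerances that are bounded below by a fixed polynomial in its own parameters and $1/G$. All of them are therefore at least $(\epsilon/(2G))^C$ for an absolute constant $C$. Every hidden logarithm is consequently $O(\log(2G/\epsilon))$.

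Algorithm 7 makes $O(I(\eta)^2)$ calls to Solve. Each makes $\tilde O(\eta^{-1/2})$ local calls by Lemma A.6, and each local call costs $\tilde O(\eta^{-1/2})$ queries by Lemma A.8. There are also $O(I(\eta)^3)$ Frank–Wolfe responses, each costing $O(1/\eta)$. Since $1/\eta=\tilde O(1/\epsilon)$, the total is $\tilde O(1/\epsilon)$. Undoing the rescaling replaces $\epsilon$ by $\epsilon/(LD^2)$ and $G$ by $\max\{1,G/(LD)\}$. $\square$

### A.2 Proof of Theorem 2

*Proof.* After rescaling, the moduli are $\mu_x/L$ and $\mu_y/L$, which we again denote by $\mu_x$ and $\mu_y$. Strong concavity makes every $x\in X$ $\mu_y$-stable against $Y$. By Lemma A.8 with $b_0=\infty$, Local$_{Y,\mu_y}$ is a local oracle with cap $\infty$ and cost $\tilde O(\mu_y^{-1/2})$.

Run $\mathrm{Pair}(x_0;\epsilon/8,\mu_y,\epsilon/2)$ from any $x_0\in X$. By Eq. (7), the duality gap is at most $\epsilon$. The cost is $\tilde O((\mu_y\epsilon)^{-1/2})$.

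If $f$ is also $\mu_x$-strongly convex in $x$, then so is $\Phi_Y$. The growth condition of Lemma A.6 therefore holds with $\omega=\mu_x/8$. By Eq. (8), $\mathrm{Pair}(x_0;\mu_x/8,\mu_y,\epsilon)$ reaches duality gap $\epsilon$ at cost $\tilde O((\mu_x\mu_y)^{-1/2})$. Undoing the rescaling gives both bounds. $\square$

## B Appendix: Comparison Queries

The following construction is adapted from Zhang and Li (2024).

**Lemma B.1.** *Suppose $\mathbb B(x,r)\subset X\subset\mathbb R^m$ and $y\in Y$. A direction $n_x$ with tolerance $\zeta\le1$ can be computed from $O(m\log(2Gm/\min\{\zeta,r\}))$ unilateral comparisons between feasible actions. The same holds for $n_y$.*

*Proof.* Write $g=\nabla_xf(x,y)$ and $\xi=\min\{r,\zeta/(\sqrt m(m+2))\}$. For $\|u\|\le2$, compare $f(x+\xi u/2,y)$ with $f(x,y)$. By smoothness, the answer certifies either $\langle g,u\rangle\ge-\xi$ or $\langle g,u\rangle\le\xi$.

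Let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors. Test each $\mathbf e_i$ and flip coordinate signs so that $g_i\ge-\xi$ for all $i$. A knockout using tests $\mathbf e_i-\mathbf e_j$ then finds an index $k$ with $g_i\le g_k+m\xi$ for all $i$.

For each $i\ne k$, bisect $t\in[0,1]$ using the tests $\mathbf e_i-t\mathbf e_k$. Maintain an interval $[l_i,l_i']$ with
$$
l_ig_k-m\xi\le g_i\le l_i'g_k+m\xi .
$$
After $\lceil\log_2(G/\xi)\rceil$ steps, $|g_i-l_ig_k|\le(m+1)\xi$. Set $l_k=1$, $n_x=(l_1,\dots,l_m)$ and $a=(g_k)_+$. Since $|a-g_k|\le\xi$, we have $\|g-an_x\|\le\sqrt m(m+2)\xi\le\zeta$. $\square$

### B.1 Proof of Corollary 1

*Proof.* Let $x_c,y_c$ be the centers of the given balls, and let $\alpha=\epsilon/(4G)$. Define
$$
X'=(1-\alpha)X+\alpha x_c,\qquad Y'=(1-\alpha)Y+\alpha y_c.
$$
Every point of $X'$ is the center of a ball of radius $\alpha r_0$ contained in $X$, and likewise for $Y'$. Lemma B.1 therefore implements Assumption 3.3 on $X'\times Y'$.

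Solve the game on $X'\times Y'$ to gap $\epsilon/2$. As in Appendix A.1, all requested tolerances are at least inverse polynomial in the problem parameters. Each direction query thus costs $\tilde O(m_x+m_y)$ comparisons. Finally, every point of $X$ is within distance $\alpha$ of $X'$, and likewise for $Y$. The gap on $X\times Y$ is therefore at most $\epsilon/2+2G\alpha=\epsilon$. $\square$
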